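\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\err}{\operatorname{err}}

\title{\bf Kernels for Which the Controllability Energy Estimator Recovers the Invariant Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouvrie and Hamzi proposed to estimate the invariant density of a noisy nonlinear system by $Z^{-1}e^{-\hat L}$, where $\hat L$ is a regularized controllability energy computed in a reproducing kernel Hilbert space. We ask whether any choice of kernel makes this formula correct. On the line, the Mat\'ern kernel of smoothness $\nu\to0$ with regularization $\lambda=2\nu^2$ does so for every positive $C^2$ density. An anisotropic variant works in every dimension, whereas the isotropic kernel leaves an error involving a scalar curvature. The kernel has to vary: with any fixed kernel and $\lambda\to0$, the formula fails at all but finitely many points of any segment of densities. The form of the regularization matters too. If the energy is replaced by half the ridge leverage score, the same failure occurs for every sequence of kernels.
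\end{abstract}

\section{Introduction}
A stable linear system driven by white noise settles into a Gaussian law, and minus the logarithm of its density is the controllability energy, up to a constant. Both objects can therefore be read off from a covariance matrix. Bouvrie and Hamzi~\cite{BH} suggested doing the same for a nonlinear system after mapping its state into a reproducing kernel Hilbert space (RKHS). From the empirical gramian $\widehat W$ they form an energy and a density,
\begin{equation}\label{eq:BH}
\hat L(x)=\tfrac12\bigl\langle(\widehat W+\lambda)^{-2}\widehat WK_x,K_x\bigr\rangle,\qquad \hat\rho(x)=Z^{-1}e^{-\hat L(x)} .
\end{equation}
They bound the sample error of $\hat L$ and leave its relation to the true energy open. The formula for $\hat\rho$ rests on a modeling hypothesis, namely that a suitable kernel makes the lifted process approximately Gaussian. In deriving it they also use the more familiar regularization $(W+\lambda)^{-1}$.

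In this paper we ask whether kernels exist, chosen without knowledge of the system, for which \eqref{eq:BH} converges to the truth. Known results point the other way. For a fixed Sobolev kernel, Pauwels, Bach and Vert~\cite{PBV} showed that the leverage score $\langle(W+\lambda)^{-1}K_x,K_x\rangle$ behaves like a diverging multiple of a \emph{power} of the density. We show that the answer is nevertheless yes. One lets the kernel approach the critical Sobolev smoothness, and ties $\lambda$ to the distance from criticality (Theorem~\ref{thm:main}). The estimator then also yields the true controllability energy, directly for gradient systems and through a small noise limit for a class of nongradient ones.

We then show that two features of this solution are forced. No sequence of kernels works with the regularization $(W+\lambda)^{-1}$, and three densities already suffice to make its error as large as we please (Theorem~\ref{thm:no}). No fixed kernel works in \eqref{eq:BH} as $\lambda\to0$ (Theorem~\ref{thm:fixed}). These negative results assume neither translation invariance nor any rate of spectral decay.

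\section{Energies and Gramians in RKHS: Background}
In this section we fix notation and dispose of the sample error. The setting is that of~\cite[Secs.~4 and 5]{BH}.

\subsection{Control Systems and Invariant Densities}\label{sec:control}
Consider a control system on $\RR^n$ and its stochastically forced counterpart,
\begin{equation}\label{eq:sys}
\dot x=f(x)+G(x)u,\qquad dX_t=f(X_t)\,dt+\sqrt{\varepsilon}\,G(X_t)\,dB_t ,
\end{equation}
with $\varepsilon=1$ unless stated otherwise. The controllability energy $L_c(x)$ is the infimum of $\frac12\int_{-\infty}^0|u|^2dt$ over inputs steering $0$ to $x$~\cite{Scherpen}.

Suppose that $G=I$ and $f=-\frac12\nabla U$, with $e^{-U}$ integrable and the origin globally asymptotically stable. We call this a \emph{stable gradient system}. Its invariant density is $\rho\propto e^{-U}$, and the identity $\frac12|u|^2=\frac12|\dot x-\frac12\nabla U|^2+\frac{d}{dt}U$ gives
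\begin{equation}\label{eq:grad}
L_c(x)=\log\rho(0)-\log\rho(x).
\end{equation}

A probability density on $\RR^n$ is called \emph{regular} if it is positive and $C^2$. Estimates will be evaluated on a fixed closed ball $\cX$ centered at the origin. The data may fall outside $\cX$.

\subsection{Kernel Energy Functions}
All kernels are continuous, symmetric and positive semidefinite, and $K(x,x)$ is assumed integrable against the densities under discussion. We write $\cH$ for the RKHS and $K_x=K(x,\cdot)$. As in~\cite[Sec.~4.1]{BH}, the feature map is $x\mapsto K_x$, without centering.

\begin{definition}
Let $\rho\ge0$ be integrable and let $W=\int K_x\otimes K_x\,\rho(x)\,dx$ be its gramian. For $\lambda>0$, the \emph{kernel controllability energy} and the \emph{resolvent energy} are
\[
L_\rho^\lambda(x)=\tfrac12\langle(W+\lambda)^{-2}WK_x,K_x\rangle,\qquad
R_\rho^\lambda(x)=\tfrac12\langle(W+\lambda)^{-1}K_x,K_x\rangle .
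\]
\end{definition}

Any other feature map for $K$ gives the same energies. We denote by $\hat L_m$ the estimator \eqref{eq:BH} built from $m$ independent draws from $\rho$, with $\widehat W$ the average of $K_x\otimes K_x$ over the sample.

If $\sigma_i$ are the eigenvalues of $W$, then $\int L^\lambda_\rho\,\rho=\frac12\sum\sigma_i^2/(\sigma_i+\lambda)^2$, which diverges as $\lambda\to0$ unless $W$ has finite rank. Energies should therefore be compared modulo additive constants, which $Z$ absorbs.

\begin{lemma}\label{lem:sample}
Let $F(t)=t/(t+\lambda)^2$.
\begin{itemize}
\item[(i)] For bounded positive operators, $\|F(W)-F(W')\|\le3\lambda^{-2}\|W-W'\|$.
\item[(ii)] Let the kernel and $\lambda=\lambda_m$ depend deterministically on $m$, with $K(x,x)\le\kappa^2$ throughout. Then almost surely
$\sup_x|\hat L_m(x)-L^{\lambda_m}_\rho(x)|=O\bigl(\lambda_m^{-2}\sqrt{\log m/m}\bigr)$.
\end{itemize}
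\end{lemma}
\begin{proof}
For (i), write $F(W)=(W+\lambda)^{-1}-\lambda(W+\lambda)^{-2}$ and use the resolvent identity. For (ii), by~\cite[Theorem 7]{RBD} we have $\|\widehat W-W\|_{HS}\le2\sqrt2\,\kappa^2\sqrt{\log(2m^2)/m}$ with probability at least $1-m^{-2}$. Apply (i) and the Borel--Cantelli lemma.
\end{proof}

\section{Mat\'ern Gramians of Vanishing Smoothness}
In this section we expand $L^\lambda_\rho$ for very rough Mat\'ern kernels. We compare $\rho$ with the constant $\rho(x)$. This device goes back to Silverman's equivalent kernel~\cite{Silverman}, and was applied to leverage scores in~\cite{PBV,CY}. For a fixed Sobolev kernel of order $s>n/2$, the result of~\cite{PBV} is
\[
R^\lambda_\rho(x)\sim C\lambda^{-n/2s}\rho(x)^{n/2s-1}.
\]
An equivalent of this kind would not be enough here. In our regime the leading term diverges and does not depend on $\rho$, so we need an absolute error bound that is uniform as $s\downarrow n/2$.

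Write $\tilde v(\omega)=\int v(y)e^{-i\omega\cdot y}dy$. For $0<\nu\le\frac14$ and $s=\nu+n/2$, the Mat\'ern kernel $k_\nu(x-y)$ is given by
\[
\tilde k_\nu(\omega)=a_\nu(1+|\omega|^2)^{-s},\qquad a_\nu=(4\pi)^{n/2}\,\Gamma(s)/\Gamma(\nu),
\]
so that $k_\nu(0)=1$. Define the length $h$ by $h^{2s}=\lambda/a_\nu$, and assume $h\le\frac12$. The RKHS is $H^s(\RR^n)$, with
\begin{equation}\label{eq:p}
\lambda\|v\|_{\cH}^2=(2\pi)^{-n}\int p\,|\tilde v|^2d\omega,\qquad p(\omega)=h^{2s}(1+|\omega|^2)^s .
\end{equation}
Throughout the section, $C$ depends only on $n$ and on a parameter $A\ge1$.

\subsection{Constant Densities}
For $r\in[1/A,A]$ define radial functions $g_1,g_2\in\cH$ by $\tilde g_j=(r+p)^{-j}$.

\begin{lemma}\label{lem:green}
For $j=1,2$ and integers $1\le k\le n$,
\[
|g_j(y)|\le Ch^{2s}|y|^{-2n-2},\qquad \bigl\||y|^kg_j\bigr\|_2\le Ch^{k-n/2}.
\]
\end{lemma}
\begin{proof}
We have $|\partial^\gamma p|\le Cp\,(1+|\omega|^2)^{-|\gamma|/2}$. By the chain rule,
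\[
|\partial^\gamma\tilde g_j|\le C\,p\,(1+p)^{-2}(1+|\omega|^2)^{-|\gamma|/2},\qquad1\le|\gamma|\le2n+2 .
\]
For $|\gamma|=2n+2$ this is at most $Ch^{2s}(1+|\omega|)^{-n-3/2}$, and Fourier inversion gives the first bound. For $|\gamma|=k\le n$, put $\xi=h\omega$ and $z=(h^2+|\xi|^2)^{1/2}$. Since $k\le2s$,
\begin{equation}\label{eq:dom}
|\partial^\gamma\tilde g_j|\le Ch^kz^{2s-k}(1+z^{2s})^{-2}\le Ch^k(1+|\xi|)^{-n-1}.
\end{equation}
Plancherel's theorem gives the second bound.
\end{proof}

\subsection{Variable Densities}
\begin{assumption}\label{ass}
The function $\rho\ge0$ has integral at most $A$. On the unit ball $D$ about $x$ it satisfies $\rho\ge1/A$ and $\|\rho\|_{C^2(D)}\le A$.
\end{assumption}

Set $\alpha=n/(2s)$, $\beta=2/n$, $b_n=(2\pi)^{-n}\operatorname{vol}\{|\xi|\le1\}$, and
\[
c=\tfrac12b_nh^{-n}\Gamma(1+\alpha)\Gamma(2-\alpha).
\]
For $n\ge2$ we also need $d_n=\frac1{12}b_n\Gamma(2-\beta)\Gamma(1+\beta)$ and
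\[
S=-(2-\beta)\rho^{-\beta}\Bigl(\Delta\log\rho+\tfrac{1-\beta}{2}|\nabla\log\rho|^2\Bigr),
\]
which is the scalar curvature of the metric $\rho^{2/n}|dx|^2$.

\begin{proposition}\label{prop}
Let $K(x,y)=k_\nu(x-y)$ and let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] If $n=1$, then $|L^\lambda_\rho(x)-c\,\rho(x)^{\alpha-1}|\le Ch\log(1/h)$.
\item[(ii)] If $n\ge2$ and $\rho,x$ are fixed, then as $(\nu,h)\to(0,0)$,
\[
L^\lambda_\rho(x)=c\,\rho(x)^{\alpha-1}+d_nh^{2-n}\bigl(S(x)-3n\rho(x)^{-\beta}+o(1)\bigr).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Take $x=0$ and $r=\rho(0)$.

\emph{Step 1: an identity.} On $\cH$ define
\[
\cE(v,w)=\int vw\rho+\lambda\langle v,w\rangle_\cH,\qquad [v,w]=\int vw(\rho-r),\qquad\cE_0=\cE-[\cdot,\cdot].
\]
The function $g=(W+\lambda)^{-1}K_0$ satisfies $2L^\lambda_\rho(0)=\int g^2\rho$. For all $v\in\cH$,
\[
\cE(g,v)=v(0)=\cE_0(g_1,v),\qquad\cE_0(g_2,v)=\int g_1v .
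\]
Hence $e=g-g_1$ satisfies $\cE(e,v)=-[g_1,v]$ and $\cE_0(e,v)=-[g,v]$. The latter, with $v=g_2$, gives $\int g_1e=-[g_1+e,g_2]$. Expanding $\int(g_1+e)^2\rho$, we obtain
\begin{equation}\label{eq:id}
2L^\lambda_\rho(0)=r\|g_1\|_2^2+Q,\qquad Q=[g_1,g_1-2rg_2]+2[g_1-rg_2,e]+\int e^2\rho .
\end{equation}

\emph{Step 2: the main term.} The set $\{p\le t\}$ has volume $(2\pi)^nb_nh^{-n}(t^{1/s}-h^2)_+^{n/2}$. By the theorems of Plancherel and Fubini,
\[
r\|g_1\|_2^2=b_nh^{-n}\int_0^\infty\frac{2r}{(r+t)^3}\,(t^{1/s}-h^2)_+^{n/2}\,dt .
\]
For $0\le a\le1$ we have $\int_0^\infty2r(r+t)^{-3}t^a\,dt=\Gamma(1+a)\Gamma(2-a)r^{a-1}$. Put $\phi(t)=t^\alpha-(t^{1/s}-h^2)_+^{n/2}$. If $n=1$, then $0\le\phi(t)\le\min(h,h^2t^{-\alpha})$ with $\alpha\le1$, so
\begin{equation}\label{eq:main1}
r\|g_1\|_2^2=2c\,r^{\alpha-1}+O(h\log(1/h)).
\end{equation}
If $n\ge2$, then $0\le h^{-2}\phi(t)\le\frac n2(1+t)$ and $h^{-2}\phi(t)\to\frac n2t^{1-\beta}$. By dominated convergence,
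\begin{equation}\label{eq:main2}
r\|g_1\|_2^2=2c\,r^{\alpha-1}-h^{2-n}\bigl(6nd_nr^{-\beta}+o(1)\bigr).
\end{equation}

\emph{Step 3: the size of $Q$.} Let $\|v\|_\cE^2=\cE(v,v)$. Then $\|v\|_{L^2(D)}\le C\|v\|_\cE$, and \eqref{eq:p} gives $\|v\|_2\le h^{-s}\|v\|_\cE$. Put $\ell(y)=\nabla\rho(0)\cdot y$. If $w,w'\in\{g_1,g_2,\ell g_1,\ell g_2\}$, the pointwise bound of Lemma~\ref{lem:green} gives
\begin{equation}\label{eq:far}
\int_{D^c}|wv|(1+\rho)\le Ch^{n/2}\|v\|_\cE,\qquad\int_{D^c}(1+|y|^2)|ww'|(1+\rho)\le Ch^{2n}.
\end{equation}
On $D$ we have $|\rho-r|\le C|y|$. The lemma with $k=1$ therefore yields $|[g_j,v]|\le Ch^{1-n/2}\|v\|_\cE$. Taking $v=e$ shows that $\|e\|_\cE\le Ch^{1-n/2}$, so the last two terms of $Q$ are $O(h^{2-n})$.

Moreover $\int_D\ell g_ig_j=0$ by symmetry, and $|\rho-r-\ell|\le C|y|^2$ on $D$. Thus $|[g_i,g_j]|\le Ch^{2-n}$ as well, and $|Q|\le Ch^{2-n}$. With \eqref{eq:id} and \eqref{eq:main1}, this proves (i).

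\emph{Step 4: the limit of $Q$ for $n\ge2$.} The lemma now applies with $k=2$ too. In particular $\int|y|^3|g_ig_j|\le Ch^{3-n}$. Let $e_1=-\frac12\ell g_2$. From $\nabla\tilde g_2=2\tilde g_1\nabla\tilde g_1$ we see that $e_1\in\cH$ and $\cE_0(e_1,v)=-\int\ell g_1v$. Hence
\[
\cE(e-e_1,v)=-\int(\rho-r-\ell)g_1v-[e_1,v].
\]
By the lemma and \eqref{eq:far}, the right side is at most $C(h^{2-n/2}+h^{n/2})\|v\|_\cE$ in absolute value. So $\|e-e_1\|_\cE\le Ch^{2-n/2}$, and replacing $e$ by $e_1$ changes $Q$ by $O(h^{3-n})$.

Let $I_{ij}=\int|y|^2g_ig_j$. For each $\zeta>0$, the second order Taylor remainder of $\rho$ on $D$ is bounded by $\zeta|y|^2+C_\zeta|y|^3$. Using radial symmetry and \eqref{eq:far}, we get, up to errors $o(h^{2-n})$,
\[
[g_i,g_j]=\frac{\Delta\rho}{2n}I_{ij},\qquad[g_j,e_1]=-\frac{|\nabla\rho|^2}{2n}I_{j2},\qquad\int e_1^2\rho=\frac{r|\nabla\rho|^2}{4n}I_{22},
\]
with derivatives taken at $0$. Therefore
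\[
Q=\frac{\Delta\rho}{2n}(I_{11}-2rI_{12})+\frac{|\nabla\rho|^2}{n}\Bigl(\frac54rI_{22}-I_{12}\Bigr)+o(h^{2-n}).
\]
Now $I_{ij}=(2\pi)^{-n}\int\nabla\tilde g_i\cdot\nabla\tilde g_j\,d\omega$. Substitute $\xi=h\omega$, pass to the limit under the bound \eqref{eq:dom}, and put $t=|\xi|^n$. This gives
\[
h^{n-2}I_{ij}\to ij\,n^2b_n\int_0^\infty t^{2-\beta}(r+t)^{-i-j-2}dt .
\]
Evaluating these beta integrals,
\[
h^{n-2}(I_{11},\,rI_{12},\,r^2I_{22})\to2n^2(2-\beta)d_nr^{-1-\beta}\Bigl(1,\ \tfrac{1+\beta}2,\ \tfrac{(1+\beta)(2+\beta)}5\Bigr).
\]
It follows that
\[
h^{n-2}Q\to-2(2-\beta)d_nr^{-\beta}\Bigl(\frac{\Delta\rho}{r}-\frac{1+\beta}{2}\frac{|\nabla\rho|^2}{r^2}\Bigr)=2d_nS(0).
\]
Together with \eqref{eq:id} and \eqref{eq:main2}, this proves (ii).
\end{proof}

\section{Estimation of Invariant Densities and Controllability Energies}
In this section we exhibit kernels for which \eqref{eq:BH} is consistent. Densities obtained from Gaussian models in feature space were proposed earlier by Macready~\cite{Macready} and by Husz\'ar and Lacoste-Julien~\cite{HL}. Other ways of extracting a density from a gramian have rigorous justifications: one may invert the power law of~\cite{PBV}, or mollify a Christoffel--Darboux kernel~\cite{BHV}. Bach~\cite{Bach} recovers relative entropies from operator logarithms of gramians as the bandwidth shrinks. We know of no earlier result making the Gaussian formula itself consistent over a nonparametric class.

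\subsection{Choice of the Kernel}
On the line, Proposition~\ref{prop} says that $L^\lambda_\rho$ is close to $c\rho^{-2\nu/(1+2\nu)}\approx c-2\nu c\log\rho$, with $c\approx\nu/\lambda$. The logarithm has coefficient $-1$ when $\lambda=2\nu^2$. In higher dimensions the curvature term does not vanish. We avoid it by making the kernel rough in one coordinate and localizing in the others.

\begin{definition}\label{def:kernel}
Let $\delta=\nu^{1/(2n-1)}$, and let $k_\nu$ be the one-dimensional Mat\'ern function. For $n=1$ set $K^\nu(x,y)=k_\nu(x-y)$. For $n\ge2$ write $x=(x_1,x')$ and set
\[
K^\nu(x,y)=\psi(x)\psi(y)\,k_\nu(x_1-y_1)\sum_{q\in\mathbb Z^{n-1}}\chi_q(x')\chi_q(y').
\]
Here $\psi:\RR^n\to[0,1]$ is a fixed continuous function of compact support, equal to $1$ within distance $2$ of $\cX$. The number $\chi_q(x')$ is the square root of the fraction of the cube $x'+[0,\nu^5\delta]^{n-1}$ that lies in the cell $\delta(q+[0,1]^{n-1})$.
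\end{definition}

The $\chi_q$ are continuous, $\sum_q\chi_q^2=1$ and $\int\chi_q^2=\delta^{n-1}$. So $K^\nu$ is a continuous kernel with $K^\nu(x,x)\le1$. It does not depend on the system.

\subsection{Consistency}
\begin{theorem}\label{thm:main}
Use the kernel $K^\nu$ with $\lambda=2\nu^2$. There are constants $c_\nu\sim1/(2\nu)$ such that the following hold for every regular density $\rho$ on $\RR^n$.
\begin{itemize}
\item[(i)] As $\nu\to0$,
\[
\sup_{\cX}\bigl|L^\lambda_\rho-c_\nu+\log\rho\bigr|=O\bigl(\nu^{1/(2n-1)}\log(1/\nu)\bigr).
\]
\item[(ii)] If $\nu=m^{-(2n-1)/(16n-6)}$, then almost surely
\[
\sup_{\cX}\bigl|\hat L_m-c_\nu+\log\rho\bigr|=O\bigl(m^{-1/(16n-6)}\log m\bigr).
\]
In particular $Z^{-1}e^{-\hat L_m}$, normalized on $\cX$, converges uniformly to $\rho/\int_\cX\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\theta=\delta^{n-1}$, so that $\nu/\theta=\delta^n$. We first consider the kernel $k_\nu$ on the line and a weight $w$ satisfying Assumption~\ref{ass} at a point $t$. By definition, $L^\lambda_{\theta w}=\theta^{-1}L^{\lambda/\theta}_w$. Since $a_\nu=2\pi\nu(1+O(\nu))$, the length $h$ attached to $\lambda/\theta$ satisfies $h^{1+2\nu}=\pi^{-1}\delta^n(1+O(\nu))$. Hence
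\[
h=\pi^{-1}\delta^n\bigl(1+O(\nu\log(1/\nu))\bigr).
\]
With $\alpha=1/(1+2\nu)$, define
\[
c_\nu=\frac{\Gamma(1+\alpha)\Gamma(2-\alpha)}{2\pi\theta h}=\frac{1+O(\nu\log(1/\nu))}{2\nu}.
\]
We have $b_1=1/\pi$, $h/\theta=O(\delta)$, $\nu\le\delta$ and $w(t)^{\alpha-1}=1-2\nu\log w(t)+O(\nu^2)$. Proposition~\ref{prop}(i) therefore gives
\begin{equation}\label{eq:line}
L^\lambda_{\theta w}(t)=c_\nu-\log w(t)+O(\delta\log(1/\nu)),
\end{equation}
with a constant depending only on $A$. For $n=1$ this is (i).

For $n\ge2$ use the feature map $\Phi(x)=\bigl(\psi(x)\chi_q(x')k_\nu(x_1-\cdot)\bigr)_q$, with values in a direct sum of copies of the one-dimensional RKHS. Let $W^\circ$ be the block diagonal part of $W$. The operator $\Phi(x)\otimes\Phi(x)$ has Hilbert--Schmidt norm $\psi(x)^2$. It is block diagonal unless $x'$ is within $\nu^5\delta$ of the boundary of a cell. Such points fill a volume $O(\nu^5)$ of the support of $\psi$, where $\rho$ is bounded. Thus $\|W-W^\circ\|=O(\nu^5)$.

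The $q$-th block of $W^\circ$ is the one-dimensional gramian of $\theta w_q$, where
\[
w_q(t)=\theta^{-1}\int\chi_q(y')^2\,(\psi^2\rho)(t,y')\,dy' .
\]
By Lemma~\ref{lem:sample}(i), uniformly for $x\in\cX$,
\[
L^\lambda_\rho(x)=\sum_q\chi_q(x')^2L^\lambda_{\theta w_q}(x_1)+O(\nu).
\]
Suppose $\chi_q(x')\ne0$. Then $w_q(t)$ is an average of $(\psi^2\rho)(t,y')$ over points $y'$ within $O(\delta)$ of $x'$. For small $\delta$ and $|t-x_1|\le1$, we have $\psi=1$ at these points. Also $\psi^2\rho$ is bounded and compactly supported. So $w_q$ satisfies Assumption~\ref{ass} at $x_1$, with $A$ independent of $x,q,\nu$, and $\log w_q(x_1)=\log\rho(x)+O(\delta)$. Now \eqref{eq:line} gives (i).

For (ii), the stated choice makes $\delta=\nu^{-4}m^{-1/2}=m^{-1/(16n-6)}$. Combine (i) with Lemma~\ref{lem:sample}(ii).
\end{proof}

We note that the kernels can also be taken Lipschitz and completely regular, as~\cite{BH} requires. The feature map $\Phi$ is bounded and uniformly continuous, so mollification gives a Lipschitz map $\Phi'$ uniformly within $\nu^5$ of it. Consider the Lipschitz kernel $\langle\Phi'(x),\Phi'(y)\rangle+\nu^{10}e^{-|x-y|}$. Its RKHS contains $C_c^\infty$ and so separates points from closed sets, which is complete regularity in the sense of~\cite{DRT}. It has a feature map within $2\nu^5$ of $\Phi\oplus0$. By Lemma~\ref{lem:sample}(i), the energy changes by only $O(\nu)$.

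To pass from densities to $L_c$ we use a small noise theorem of Biswas and Borkar~\cite[Theorem 2 and Lemma 6]{BB}, which extends work of Sheu~\cite{Sheu}. Under the following assumption, it states that the invariant density $\rho_\varepsilon$ of \eqref{eq:sys} satisfies $-\varepsilon\log\rho_\varepsilon(x)\to L_c(x)$ for each $x$ as $\varepsilon\to0$.

\begin{assumption}\label{ass:BB}
The maps $f,G$ are smooth and bounded together with all their derivatives, and $GG^\top$ is uniformly positive definite. The origin is globally asymptotically stable for $f$, and $\limsup_{|x|\to\infty}f(x)\cdot x/|x|<0$.
\end{assumption}

\begin{corollary}
Let $\hat L_m$ be as in Theorem~\ref{thm:main}(ii), with data drawn from the invariant law.
\begin{itemize}
\item[(i)] For a stable gradient system with $U\in C^2$, almost surely $\hat L_m-\hat L_m(0)\to L_c$ uniformly on $\cX$.
\item[(ii)] Under Assumption~\ref{ass:BB}, for $x\in\cX$,
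\[
\lim_{\varepsilon\to0}\lim_{m\to\infty}\varepsilon\bigl(\hat L_m(x)-\hat L_m(0)\bigr)=L_c(x),
\]
where the inner limit is almost sure.
\end{itemize}
\end{corollary}
\begin{proof}
The invariant density is regular in both cases, by ellipticity in the second. So $\hat L_m-\hat L_m(0)\to\log\rho(0)-\log\rho$ uniformly on $\cX$. Apply \eqref{eq:grad} for (i) and the theorem just quoted for (ii).
\end{proof}

\subsection{Comments on Isotropic Kernels}
The isotropic Mat\'ern kernel cannot replace that of Definition~\ref{def:kernel} when $n\ge2$.

\begin{corollary}
Let $n\ge2$, let $K$ be the Mat\'ern kernel on $\RR^n$, and let $\rho$ be regular.
\begin{itemize}
\item[(i)] Suppose $\rho(x)=\rho(y)$ and $S(x)\ne S(y)$. If $\nu\to0$ and $\lambda/\nu\to0$ in any manner, then $|L^\lambda_\rho(x)-L^\lambda_\rho(y)|$ has a positive limit for $n=2$ and tends to infinity for $n\ge3$.
\item[(ii)] If $n=2$ and $\lambda=\nu^2/2\to0$, then pointwise
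\[
L^\lambda_\rho-c\ \longrightarrow\ -\log\rho-\frac{6+\Delta\log\rho}{48\pi\rho}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
Since $a_\nu$ is of order $\nu$, we have $h\to0$. In (i), Proposition~\ref{prop}(ii) shows that the difference is $d_nh^{2-n}(S(x)-S(y)+o(1))$. In (ii), $h^{2+2\nu}=\nu/(8\pi)$, so $c\sim1/\nu$. Also $\alpha-1\sim-\nu$, $d_2=1/(48\pi)$ and $S=-\rho^{-1}\Delta\log\rho$. Substitute these into the proposition.
\end{proof}

The curvature has a classical explanation, which also checks the constant. For $n=2$, the operator $\rho^{-1}\Delta$ is the Laplacian of the metric $\rho|dx|^2$. The contribution $S/(24\pi)$ to $2L^\lambda_\rho$ agrees with the constant term in the heat kernel expansion of that operator~\cite{MS}.

\section{Approximation Errors for Arbitrary Kernels}
In this section the kernel is unrestricted. We measure the error of an energy $E$ modulo constants, by
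\[
\err(E,\rho)=\int_\cX|E+\log\rho-\bar c|\,dx,
\]
where $\bar c$ is the mean of $E+\log\rho$ over $\cX$. Convergence as in Theorem~\ref{thm:main} implies $\err\to0$. So does $\mathrm{KL}(\rho\,\|\,\hat\rho)\to0$, where $\hat\rho\propto e^{-E}$ and both densities are normalized on $\cX$. This follows from $\int\rho|\log(\rho/\hat\rho)|\le\mathrm{KL}(\rho\,\|\,\hat\rho)+\|\rho-\hat\rho\|_1$ and Pinsker's inequality.

\begin{definition}
A \emph{segment} is a family $\rho_t=(1-t)\rho_0+t\rho_1$, $0\le t\le1$, where $\rho_0\neq\rho_1$ are regular densities that agree outside $\cX$.
\end{definition}

\subsection{The Resolvent Energy}
Along a segment, the resolvent energy is governed by a discrete spectrum, whereas the logarithm corresponds to a continuous one. The following lemma supplies the first half of this comparison.

\begin{lemma}\label{lem:spec}
Let $\rho$ be regular, let $u$ be continuous and vanish outside $\cX$, and put $J=[\min u,\max u]$. For every kernel and every $\lambda>0$ there is a summable sequence $a_i\in J$ such that, whenever $1+\theta u>0$,
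\[
\Psi(\theta):=\int\bigl(R^\lambda_\rho-R^\lambda_{(1+\theta u)\rho}\bigr)u\rho=\frac\theta2\sum_i\frac{a_i^2}{1+\theta a_i}.
\]
\end{lemma}
\begin{proof}
Let $V=\int K_x\otimes K_x\,u\rho\,dx$, and let $a_i$ be the eigenvalues of the trace class operator $(W+\lambda)^{-1/2}V(W+\lambda)^{-1/2}$. Since $0\in J$, we have $(\min u)(W+\lambda)\le V\le(\max u)(W+\lambda)$, so $a_i\in J$. Then
\[
2\int R^\lambda_{(1+\theta u)\rho}\,u\rho=\operatorname{tr}\bigl[(W+\theta V+\lambda)^{-1}V\bigr]=\sum_i\frac{a_i}{1+\theta a_i}.
\]
Subtract this from its value at $\theta=0$.
\end{proof}

\begin{theorem}\label{thm:no}
\mbox{}
\begin{itemize}
\item[(i)] For every segment, every sequence of kernels $K_j$ and every sequence $\lambda_j>0$, there are only finitely many $t$ such that $\err(R^{\lambda_j}_{\rho_t},\rho_t)\to0$.
\item[(ii)] Let $\rho$ be regular and $M>0$. There are three regular densities, one of them $\rho$ and all equal outside $\cX$, with the following property. For every kernel and every $\lambda>0$, one of them, say $\rho'$, satisfies
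\[
\max_\cX(R^\lambda_{\rho'}+\log\rho')-\min_\cX(R^\lambda_{\rho'}+\log\rho')>M .
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (i), suppose that the set $T$ of such $t$ is infinite. Fix $t_0\in T$, and put $\rho=\rho_{t_0}$ and $u=(\rho_1-\rho_0)/\rho$. Then $\rho_{t_0+\theta}=(1+\theta u)\rho$ and $\int u\rho=0$.

Let $\sigma_j=\sum_ia_i^2\delta_{a_i}$ be the measure on $J$ that Lemma~\ref{lem:spec} provides for $(K_j,\lambda_j)$. Let $\sigma$ be the image of the measure $2u(x)^2\rho(x)\,dx\,dz$ on $\cX\times[0,1]$ under $(x,z)\mapsto zu(x)$. It is a nonzero measure on $J$ without atoms. If $t_0+\theta\in T$ and $\theta\ne0$, the additive constants drop out of $\Psi$, and
\begin{equation}\label{eq:stieltjes}
\int\frac{d\sigma_j(a)}{1+\theta a}\ \longrightarrow\ \frac2\theta\int\log(1+\theta u)\,u\rho=\int\frac{d\sigma(a)}{1+\theta a}.
\end{equation}
On $[-t_0,1-t_0]\times J$, the function $1+\theta a$ lies between two positive constants. So one instance of \eqref{eq:stieltjes} bounds the masses of the $\sigma_j$, and along a subsequence they converge weakly to a measure $\sigma'$ on $J$.

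The function $\theta\mapsto\int(1+\theta a)^{-1}d(\sigma'-\sigma)(a)$ is holomorphic near $[-t_0,1-t_0]$ and has infinitely many zeros in that interval. It therefore vanishes identically. Expanding at $0$ shows that $\sigma'$ and $\sigma$ have the same moments, so $\sigma'=\sigma$.

Choose $a_*\ne0$ in the support of $\sigma$. Since $\sigma$ has no atoms, there is an open interval $I\ni a_*$, contained in $\{|a|>|a_*|/2\}$, with $0<\sigma(I)<a_*^2/4$. For the same reason $\sigma_j(I)\to\sigma(I)$ along the subsequence. But each $\sigma_j(I)$ is either zero or at least $a_*^2/4$, a contradiction.

For (ii), choose $b\ge1$ so large that
\begin{equation}\label{eq:b}
\tfrac14\log(1+b/16)-M>\tfrac18\bigl(\log(1+b)+M\bigr).
\end{equation}
Choose a smooth $u$ supported in $\cX$, with $-\frac12\le u\le b$ and $\int u\rho=0$, such that $N=\int|u|\rho$ satisfies
\[
0<N\bigl(\log(1+b)+M\bigr)\le\tfrac14,\qquad\int_{\{u=b\}}u\rho\ge N/4 .
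\]
A narrow plateau of height $b$, balanced by a shallow depression, will do. The three densities are $(1+\theta u)\rho$ for $\theta=0,\frac1{16},1$.

Suppose that all three oscillations are at most $M$. Then $|\Psi(\theta)-\int\log(1+\theta u)\,u\rho|\le MN$ for $\theta=\frac1{16},1$. As $u\log(1+\theta u)\ge0$, this gives
\[
\Psi(1)\le N\bigl(\log(1+b)+M\bigr)\le\tfrac14,\qquad\Psi(\tfrac1{16})\ge N\bigl(\tfrac14\log(1+b/16)-M\bigr).
\]
By Lemma~\ref{lem:spec}, the first inequality forces $a_i^2/(1+a_i)\le\frac12$, so $-\frac12\le a_i\le1$. Then $1+a_i\le2(1+a_i/16)$, and the lemma gives $\Psi(\frac1{16})\le\frac18\Psi(1)$. This contradicts \eqref{eq:b}.
\end{proof}

\subsection{Fixed Kernels}
For a fixed kernel, $R$ is an average of $L$ over the regularization parameter. The obstruction therefore passes to the estimator \eqref{eq:BH}.

\begin{theorem}\label{thm:fixed}
Fix a kernel and a segment. For all but finitely many $t$ the following hold.
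\begin{itemize}
\item[(i)] $\limsup_{\lambda\to0}\err(L^\lambda_{\rho_t},\rho_t)>0$.
\item[(ii)] Suppose that the kernel is bounded, $\lambda_m\to0$, $\lambda_{m+1}^{-1}-\lambda_m^{-1}\to0$ and $\lambda_m^{-2}\sqrt{\log m/m}\to0$. Then, for data drawn from $\rho_t$, almost surely $\limsup_m\err(\hat L_m,\rho_t)>0$.
\end{itemize}
\end{theorem}
\begin{proof}
The gramian of a regular density is injective, because $\langle Wv,v\rangle=\int v^2\rho$ and every $v\in\cH$ is continuous. For $w>0$ we have $\Lambda^{-1}\int_0^\Lambda w(w+\lambda)^{-2}d\lambda=(w+\Lambda)^{-1}$. By the spectral theorem,
\[
R^\Lambda_\rho=\frac1\Lambda\int_0^\Lambda L^\lambda_\rho\,d\lambda,\qquad\text{so}\qquad\err(R^\Lambda_\rho,\rho)\le\frac1\Lambda\int_0^\Lambda\err(L^\lambda_\rho,\rho)\,d\lambda .
\]
If (i) fails at $t$, then $\err(R^{1/j}_{\rho_t},\rho_t)\to0$. By Theorem~\ref{thm:no}(i) this happens for only finitely many $t$.

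For (ii), the bound $|\partial_\lambda\,w(w+\lambda)^{-2}|\le2\lambda^{-2}$ gives $|L^\lambda_\rho(x)-L^{\lambda'}_\rho(x)|\le K(x,x)|1/\lambda-1/\lambda'|$. Every small $\lambda$ lies between $\lambda_m$ and $\lambda_{m+1}$ for some large $m$. So the upper limit in (i) equals the upper limit along $\lambda_m$. Lemma~\ref{lem:sample}(ii) completes the proof.
\end{proof}

Part (ii) covers the choice $\lambda_m=\log^{-1/2}m$ made in~\cite{BH}, as well as $\lambda_m=m^{-a}$ for $0<a<\frac14$.

\subsection{An Example}
Let $\rho_0\propto e^{-|x|^2}$, the invariant density of the forced linear system with $f(x)=-x$ and $G=I$. Let $\rho_1=(1+v)\rho_0$, where $v\neq0$ is smooth, small in $C^2$, supported in $\cX\setminus\{0\}$, and $\int v\rho_0=0$. Each $-\log\rho_t$ is strongly convex with its minimum at the origin. It defines a stable gradient system, whose controllability energy is given by \eqref{eq:grad}.

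By Theorem~\ref{thm:fixed}, a fixed kernel with $\lambda\to0$ recovers this energy for at most finitely many $t$, however small the nonlinearity $v$ is. The kernels $K^\nu$ recover it for every $t$.

\section{Conclusion}
The density formula of Bouvrie and Hamzi is consistent for all regular densities, in every dimension, with the kernels $K^\nu$ and $\lambda=2\nu^2$. The proof does not use Gaussianity in feature space: the logarithm arises as the limit of a power law at the critical smoothness. Neither a fixed kernel with $\lambda\to0$ nor the resolvent regularization can achieve the same.

Several questions remain. The rate in Theorem~\ref{thm:main}(ii) comes from a crude sample bound and is much slower than that of standard density estimators; we do not know the best rate attainable by \eqref{eq:BH}. Theorem~\ref{thm:no} concerns the infinite-data energy on the logarithmic scale, and does not address convergence in total variation alone. We also leave open whether some isotropic kernel outside the Mat\'ern family works for $n\ge2$.

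\end{document}
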